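# A Short Proof of Greedy-Tree Failure under Dominated Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately must a sample reflect the population before dominated actions take every split of a shared regression tree? Chauhan (2026) constructs a bounded action library on which a depth-$d$ shared-contrast tree fails and a scalar stump succeeds. The finite-sample proof estimates split gains, assuming relative error $1/(5\sqrt d)$ in every input frequency. We give a simpler proof that computes no split gain and tolerates relative error $1/3$ at every depth. It shows that each child of a nuisance split is purer than each child of the signal split. One side of this comparison holds for any data, and the other is one application of Bessel's inequality. All conclusions of the original theorem follow. The denominator $75d\,2^d$ in its exponent improves to $27\cdot2^d$, and its bootstrap limit becomes a finite-sample bound.

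## 1. Introduction

A shared tree uses one partition to estimate the losses of many actions. An action can therefore shape the partition without ever being worth selecting. The main theoretical result of Chauhan (2026, Theorem 2) shows that this effect can exhaust any depth budget, even when the extra actions are uniformly bounded and worse than a constant at every input.

Most of the original proof concerns finite samples. Sampling unbalances the nuisance coordinates, which can lower their split gains. It also correlates them with the signal, which adds up to $d$ cross terms to the signal's gain. That proof bounds each effect and shrinks the allowed sampling error as $d$ grows.

We look instead at the impurity left in each child. Consider a node where the signal and $k$ nuisance coordinates are still free. A child of a nuisance split has impurity below $4k-3$, whatever the data. A child of the signal split has impurity above $4k-9/4$, provided the input frequencies have relative error below $1/3$. The sizes of the children and the differences between their means never enter. One lemma then covers population, empirical and bootstrap fits. The only outside tools are Bessel's inequality and the binomial Chernoff bound.

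## 2. Actions, contrasts, and shared trees

The construction and learners are those of Chauhan (2026). Fix an integer $d\ge1$ and $p\in(0,1)$, and put $q=1-p$ and $m_0=\min\{p,q\}$. The input $X=(S,Z_1,\dots,Z_d)$ has law $P$ on $\{0,1\}^{d+1}$. Its coordinates are independent: the *signal* $S$ is Bernoulli$(p)$, and each *nuisance* $Z_j$ is a fair bit. The outcome is $Y=S$. The library has three useful actions and $d$ added ones:

$$
f_0=p,\quad f_1=0,\quad f_2=1,\qquad f_{j+2}=S+\sqrt{(p-S)^2+1+4Z_j}\quad(1\le j\le d). \tag{1}
$$

Actions carry no cost, so a selector $\pi$ has risk $\mathcal R(\pi)=\mathbb E_P(f_{\pi(X)}(X)-Y)^2$. Write $\varepsilon_j=2Z_j-1\in\{-1,1\}$. The contrasts $D_a=(f_a-Y)^2-(f_0-Y)^2$ are

$$
D_0=0,\qquad D_1=p(2S-p),\qquad D_2=q\bigl(2(1-S)-q\bigr),\qquad D_{j+2}=1+4Z_j=3+2\varepsilon_j. \tag{2}
$$

**Shared learner.** A tree is fitted to a distribution $\mu$ on the inputs, which may be $P$, the empirical law of a sample, or that of a bootstrap resample. A *cell* $C$ fixes some coordinates and leaves the others free. Its impurity is

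$$
I(C)=\sum_a\operatorname{Var}_\mu(D_a\mid C).
$$

At each node, the learner considers every coordinate that gives two children of positive $\mu$-mass. It chooses one that minimizes the $\mu$-weighted average of the two child impurities, with arbitrary tie-breaking. This is the usual maximum-gain rule, and averaging over targets instead of summing does not change it. Growth stops at the depth limit or when no split lowers impurity.

A leaf $L$ gives action $a$ the score $\mathbb E_\mu[D_a\mid L]$. A forest averages the scores of its trees. The action with the smallest score is selected, with ties going to the lowest index.

**Scalar learner.** The scalar stump is the depth-one tree with the single target $Y$. It selects the action whose output is nearest to its leaf mean.

## 3. Child impurity and the greedy-learner separation

**Theorem 1 (Dominated actions exhaust the depth budget).** *In the setting of Section 2, the following hold. Samples consist of $n\ge1$ independent draws from $P$.*

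*(a) Every action takes values in $[0,1+\sqrt6]$. The added action $f_{j+2}$ has contrast $1+4Z_j$, so it is worse than $f_0$ at every input.*

*(b) A shared tree of maximum depth $d$ fitted to $P$ splits only on nuisances, selects $f_0$ everywhere, and has risk $pq$. The same holds for every finite forest of such trees. When fitted to $P$, each of the following has zero risk: the shared stump without the added actions, the scalar stump with the full library, and the shared tree of maximum depth $d+1$.*

*(c) The scalar stump fitted to a sample satisfies*

$$
\mathbb E\mathcal R(\hat\pi_{\rm scalar})\le pq^n+qp^n+2d\,2^{-n}. \tag{3}
$$

*(d) A depth-$d$ shared tree fitted to a sample, or any finite forest of such trees fitted to the same full sample, satisfies*

$$
\mathbb E\mathcal R(\hat\pi_{\rm shared})\ge pq\left[1-2^{d+2}\exp\left\{-\frac{nm_0}{27\cdot2^d}\right\}\right]. \tag{4}
$$

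*(e) A forest of $B$ depth-$d$ shared trees, each fitted to a size-$n$ bootstrap resample, satisfies*

$$
\Pr\bigl(\mathcal R(\hat\pi_{\rm boot})\ne pq\bigr)\le(B+1)\,2^{d+2}\exp\left\{-\frac{nm_0}{172\cdot2^d}\right\}. \tag{5}
$$

*For fixed $B$, $d$ and $p$, its risk tends to $pq$ in probability and in expectation.*

This contains all of Theorem 2 of Chauhan (2026). That theorem has $75d$ in place of $27$ in (4), and gives only the limit in (e). The claims about depth-$d$ shared trees all come from one deterministic statement.

**Lemma 2 (Failure under constant-factor reweighting).** *Suppose that*

$$
\frac23<\frac{\mu(x)}{P(x)}<\frac43\qquad\text{for every input }x. \tag{6}
$$

*Then every depth-$d$ shared tree fitted to $\mu$ has the cells $\{Z=z\}$ as its leaves. In each leaf, every action other than $f_0$ has a positive score.*

The reason is that $\varepsilon_j^2=1$. A free nuisance with mean $b_j$ in a cell contributes exactly $4(1-b_j^2)$ to that cell's impurity, and a free signal contributes less than $1$. Imbalance among the nuisances can only make the children of a nuisance split purer, so it needs no control there. A child of the signal split could compete only if $\sum_jb_j^2>3/4$. The signs are orthonormal under $P$, and (6) therefore keeps this sum below $9/16$ however many terms it has. Appendix A gives the complete proofs.

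## 4. Relationship to earlier proofs and variance bounds

**The original argument.** The only earlier proof known to us is in Chauhan (2026, Appendices A.3–A.4). We retain its construction, its use of a Chernoff bound at every input, its check that leaf scores are positive, and, in substance, its argument for (3). What changes is the comparison between splits, which is the longest step of that proof.

| Step | Original proof | Present proof |
|---|---|---|
| Nuisance split | Gain bounded through the error in the split proportions | Impurity bound valid for all data |
| Signal split | Useful-target gain plus up to $d$ cross terms between child means | One use of Bessel's inequality |
| Allowed relative error | $1/(5\sqrt d)$ | $1/3$ |
| Population, sample and bootstrap | Two gain calculations and a convergence argument | Three instances of Lemma 2 |

**Lower bounds for greedy trees.** Showing that a greedy learner spends its depth on the wrong coordinates is an established strategy. Blanc et al. (2021) compare purity gains to prove that impurity-based learners query the memory bits of a modified addressing function first. Babbar et al. (2025) separate greedy trees from lookahead trees at a given depth budget. Tan et al. (2024) obtain risk lower bounds for greedy trees by coupling their query paths to random ones. Those results concern a single response and are not used here.

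**Variance on a box and first-level Fourier weight.** Both ingredients of our comparison are classical. A distribution on the vertices of a box has total variance equal to the squared circumradius minus the squared distance from its mean to the center. This is the equality case in Lim & McCann (2020, Example 1.5(c)), which extends Bhatia & Davis (2000). The sum $\sum_jb_j^2$ is the first-level Fourier weight of a density on the Boolean cube, and bounding it by orthogonality is standard (O'Donnell, 2014). Our contribution is to apply these two facts child by child in place of the gain estimates.

## 5. Implications and limitations

The failure does not require an accurate sample. It occurs under every reweighting that satisfies (6), including reweightings that make the coordinates dependent. For $0<\eta<1$, the proof of (4) shows that $n\ge27\cdot2^d m_0^{-1}\log(2^{d+2}/\eta)$ observations force risk $pq$ with probability at least $1-\eta$. This requirement remains exponential in $d$, and we do not claim it is optimal.

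As in the original theorem, every coordinate must be eligible at each split. The source paper's margin bound and its extensions to normalized targets, leaf-mass constraints and noisy outcomes are separate results and are not reproved here.

## Impact Statement

This note simplifies the analysis of a constructed example. It gives no evidence about how often the failure occurs in applications.

## References

- Babbar, V., McTavish, H., Rudin, C., and Seltzer, M. Near-optimal decision trees in a SPLIT second. In *International Conference on Machine Learning*, 2025. arXiv:2502.15988.
- Bhatia, R. and Davis, C. A better bound on the variance. *American Mathematical Monthly*, 107:353–357, 2000.
- Blanc, G., Lange, J., Qiao, M., and Tan, L.-Y. Decision tree heuristics can fail, even in the smoothed setting, 2021. arXiv:2107.00819.
- Chauhan, N. S. Regression model selection under explicit inference costs. Research Square preprint, 2026. doi: 10.21203/rs.3.rs-11522485/v1.
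- Lim, T. and McCann, R. J. Geometrical bounds for the variance and recentered moments, 2020. arXiv:2001.11851.
- Mitzenmacher, M. and Upfal, E. *Probability and Computing*. Cambridge University Press, 2005.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. Statistical-computational trade-offs for recursive adaptive partitioning estimators, 2024. arXiv:2411.04394.

## A. Proofs

### A.1. Two standard inequalities

Bessel's inequality states that $\sum_j\langle h,e_j\rangle^2\le\|h\|^2$ for any vector $h$ and orthonormal vectors $e_j$ in a real inner-product space.

The Chernoff bound states that $\Pr(|T-n\theta|\ge\delta n\theta)\le2e^{-\delta^2n\theta/3}$ for $T\sim\mathrm{Binomial}(n,\theta)$ and $0<\delta<1$ (Mitzenmacher & Upfal, 2005, Corollary 4.6). Let $\nu$ give each of the $2^{d+1}$ inputs mass at least $w>0$, and let $\hat\nu$ be the empirical law of $n$ independent draws from $\nu$. A union bound gives

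$$
\Pr\left(\max_x\left|\frac{\hat\nu(x)}{\nu(x)}-1\right|\ge\delta\right)\le2^{d+2}e^{-\delta^2nw/3}. \tag{7}
$$

### A.2. Proof of Lemma 2

Let $C$ be a cell. By (6), both $\mu(x)/P(x)$ and $\mu(C)/P(C)$ lie in $(2/3,4/3)$, so their ratio satisfies

$$
\frac12<g(x):=\frac{\mu(x\mid C)}{P(x\mid C)}<2\qquad(x\in C). \tag{8}
$$

Let $J$ index the free nuisances of $C$, and put $b_j=\mathbb E_\mu[\varepsilon_j\mid C]$. Since $\varepsilon_j^2=1$, Equation (2) gives

$$
I(C)=4(p^2+q^2)\operatorname{Var}_\mu(S\mid C)+4|J|-4\sum_{j\in J}b_j^2. \tag{9}
$$

Under $P(\cdot\mid C)$, the signs $\varepsilon_j$ with $j\in J$ are orthonormal and have mean zero. Hence $b_j=\mathbb E_P[(g-\tfrac54)\varepsilon_j\mid C]$, and Bessel's inequality with (8) gives

$$
\sum_{j\in J}b_j^2\le\mathbb E_P\bigl[(g-\tfrac54)^2\mid C\bigr]<\tfrac9{16}. \tag{10}
$$

Now take a node where $S$ and $k\ge1$ nuisances are free. All these coordinates are eligible, because $\mu$ has full support.

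- A child of a nuisance split has $|J|=k-1$. A bit has variance at most $1/4$, so (9) gives $I\le p^2+q^2+4(k-1)<4k-3$.
- A child of the signal split has $|J|=k$ and constant $S$. Equations (9) and (10) give $I>4k-\tfrac94$.

Every nuisance split is thus strictly better than the signal split. Since no split raises average impurity, a nuisance split strictly lowers it, and the tree takes one. This applies at each of the first $d$ levels, so the leaves are the cells $\{Z=z\}$.

In such a leaf $L$, Equation (8) gives $\mu(S=1\mid L)>p/2$ and $\mu(S=0\mid L)>q/2$. By (2), these inequalities say exactly that $f_1$ and $f_2$ have positive scores. The added actions have scores at least $1$. $\square$

### A.3. Proof of Theorem 1

**The library.** Part (a) follows from (1), (2) and $(p-S)^2\le1$.

**Shared trees and forests.** Suppose that every tree in a finite depth-$d$ forest is fitted to a distribution satisfying (6). By Lemma 2, the averaged score is zero for $f_0$ and positive for every other action. The forest selects $f_0$ everywhere and has risk $\mathbb E_P(p-S)^2=pq$. A single tree is a special case. It remains to check (6), using $P(x)\ge w:=m_02^{-d}$.

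*Population.* The choice $\mu=P$ satisfies (6). This proves the depth-$d$ claims in (b).

*Sample.* By (7) with $\delta=1/3$, the empirical law $\hat P$ violates (6) with probability at most $2^{d+2}e^{-nw/27}$. Risk is nonnegative, so (4) follows.

*Bootstrap.* Apply (7) with $\delta=1/7$ to the sample. Outside its exceptional event, $\hat P(x)>6w/7$ for all $x$. Condition on such a sample and apply (7) to each of the $B$ resamples, with $\nu=\hat P$ and the same $\delta$. Outside all these exceptional events, each resample law $\mu$ satisfies

$$
\tfrac23<\left(\tfrac67\right)^2<\frac{\mu(x)}{P(x)}<\left(\tfrac87\right)^2<\tfrac43\qquad\text{for every }x.
$$

The total exceptional probability is at most $2^{d+2}\bigl(e^{-nw/147}+Be^{-2nw/343}\bigr)$, which gives (5). Risks are uniformly bounded by (a), so their expectations also converge to $pq$.

**Stumps.** The scalar impurity is $\operatorname{Var}_\mu(S\mid C)$, and the shared impurity without added actions is a fixed positive multiple of it. If both values of $S$ have positive $\mu$-mass, the signal split reduces this impurity to zero. The chosen split must do the same, so its coordinate equals $S$ throughout the support of $\mu$, or equals $1-S$ throughout it. If that coordinate is $S$ itself, either stump recovers its targets exactly, selects the action with output $S$, and has zero risk. Under $P$ no nuisance qualifies, which proves the stump claims in (b).

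For (c), the scalar stump can therefore have positive risk in only three cases.

- All labels are $0$. This has probability $q^n$ and gives risk $p$.
- All labels are $1$. This has probability $p^n$ and gives risk $q$.
- Both labels occur, and some nuisance column equals the label column or its complement. The nuisances are fair bits independent of the labels, so this has probability at most $2d\,2^{-n}$. The leaf means are still $0$ and $1$. Both are action outputs, so the risk is at most $1$.

Adding the three contributions gives (3).

**One more level.** A population tree of maximum depth $d+1$ reaches the cells $\{Z=z\}$ after $d$ levels, by Lemma 2. The only remaining split is on $S$, and it lowers a positive impurity to zero. Each leaf is then a single input, so the scores are exact and the risk is zero. This completes (b) and the theorem. $\square$
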